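# When Is a Bootstrapped Uncertainty Set Semantic? Sharp Information Bounds for Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) based on optimal transport (OT) is only as good as its transport cost. Huang, Li and Ding proposed learning this cost from unlabeled augmentation pairs by inverse OT, which amounts to minimizing the InfoNCE loss. That problem is nonconvex and usually misspecified, so it is unclear whether the resulting uncertainty set respects the labels.

We give an answer in terms of the mutual information $I$ between the two views. Suppose the views have a common marginal, the embedding dimension is $m\ge4$ and the entropic regularization is $\epsilon\le1$. Put $J=1+I$. Consider any local minimizer of the population loss that is no worse than a constant encoder. If augmentation changes a label with probability $\alpha$, then the learned transport plan changes it with probability at most
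$$\alpha+O\big(\sqrt{\alpha J/m}+J/m+\epsilon J\big).$$
This holds for all labelings at once, with any number of classes. It needs no realizability, spectral gap or conditional independence. The excess over $\alpha$ has the optimal worst-case order when $\alpha\ge J/m$ and $J$ lies between a large constant and $\min\{m,1/\epsilon\}$. We deduce a robust risk bound for Sinkhorn DRO over all measurable classifiers. The main tool is a doubling inequality for Gaussian kernel energies, derived from the sharp Young inequality.

## 1 Introduction

A classifier that must survive a distribution shift can be trained against an *uncertainty set* of perturbed distributions. In Sinkhorn DRO [2], an adversary moves the training points and pays a transport cost plus an entropic penalty. The cost decides which moves are plausible. If moving an image into another class is cheap, even the correct classifier has a large robust risk. If all moves are expensive, the classifier can memorize the training set.

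The AdaDRO method of Huang, Li and Ding [1] learns the cost. Its *semantic calibration* step fits an encoder $g$ so that the entropic plan $\gamma_g$ of the cost $1-\langle g(x),g(x')\rangle$ resembles the coupling $\bar\gamma$ produced by data augmentation:
$$\min_g\ \mathrm{KL}(\bar\gamma\,\|\,\gamma_g).\tag{1}$$
The premise is that the fitted cost is semantic. The theory in [1] concerns convergence to a stationary point, and the premise is tested only by experiment.

There are two obstacles to proving it. *First*, (1) is nonconvex, so training can be expected to find only a local minimum. *Second*, a low-dimensional encoder need not bring (1) near zero. A large divergence in this direction says little about where $\gamma_g$ puts most of its mass, and $\gamma_g$ is the center of the uncertainty set. This leads to the question of the paper:

*When does a cost learned without labels let the adversary move points widely while keeping them in their own classes?*

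We show that it suffices for the dimension $m$ and the inverse regularization $1/\epsilon$ to be large compared with $J=1+I$. Unless stated otherwise, our results concern the population loss, views with a common marginal, $m\ge4$ and $\epsilon\le1$.

- **Semantic guarantee (Theorem 3.4).** At every local minimizer no worse than a constant encoder, $\gamma_g$ changes each labeling at most $O(\sqrt{\alpha J/m}+J/m+\epsilon J)$ more often than the augmentation rate $\alpha$. The same holds for every cosine cost, of any dimension, in place of a labeling. The plan is also diffuse: its divergence from the independent coupling is $O(J)$.

- **Robust classification (Theorem 3.7).** Take $n$ clean labels and a fixed adversary strength. Sinkhorn DRO with the learned cost, minimized over all measurable classifiers, has expected robust risk $O(\alpha+J/\min\{m,1/\epsilon,\log n\})$. A variant covers noisy labels and a weak adversary.

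- **Optimality (Theorem 4.1).** In the range given in the abstract, the terms $\sqrt{\alpha J/m}$ and $\epsilon J$ are necessary, even for global minimizers.

For illustration, suppose the two views are independent given a latent variable with $k$ values. The $k$ components may overlap and may have any weights. Then $I\le\log k$, so $m$ and $1/\epsilon$ need only be large multiples of $\log k$.

### 1.1 Other Related Works

**Learned costs.** Blanchet et al. [6] choose the DRO cost by metric learning, and Ohnemus et al. [7] train it against the downstream loss. Peyré, Poon and Tron [8] study when a cost is identifiable from a plan that it generates. We do not assume that any cost in the model generates $\bar\gamma$.

**Contrastive learning.** Shi et al. [3] identified (1) with InfoNCE [4], whose population form appears in [5]. Downstream guarantees for contrastive losses use conditional independence [9], a well-specified latent model [10], connectivity and alignment [11], or a restricted class of binary encoders [12]. Whiteley [14] studies generalization of the similarity search learned by InfoNCE.

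The closest guarantee for general augmentations is that of HaoChen et al. [13]. It treats global minimizers of a different, spectral loss, and needs the dimension to exceed the number of well-separated clusters. Ours treats local minimizers of InfoNCE, in a dimension that can be logarithmic in that number. Neither result contains the other, since [13] gives a linear probe and permits large $I$.

InfoNCE minimizers can discard label information [15, 16], so some restriction is needed. Tian et al. [17] proposed that good views should keep the label and share little else. Theorem 3.4 gives a quantitative form of this principle.

**Techniques.** Averaging a second variation over coordinate directions is classical for maps into spheres [19]. Mei et al. [18] use it to compare local optima of rank-constrained semidefinite programs with the unconstrained optimum, and Lemma 3.1 adapts that idea. Their objective is linear in the Gram matrix. Ours is not, and the resulting variance term is the main difficulty.

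## 2 Preliminaries

Let $\mathcal X$ be a standard Borel space, and let $\bar\gamma$ be the law of a pair of augmented views. Both marginals equal $P$, as happens when the same random augmentation is applied twice to one input. We assume
$$I:=\mathrm{KL}(\bar\gamma\,\|\,P\otimes P)<\infty,\qquad J:=1+I .$$
All maps are measurable and logarithms are natural. The letter $A$ denotes a universal constant that may change between occurrences.

A map $F:\mathcal X\to\mathbb S^{K-1}$, for any finite $K\geq1$, defines the *cosine cost*
$$C_F(x,x')=1-\langle F(x),F(x')\rangle\in[0,2].$$
A labeling $y:\mathcal X\to[K]$ is the special case in which $F(x)$ is the $y(x)$-th basis vector. Then $C_F=\mathbb I[y(x)\ne y(x')]$.

### 2.1 OT and Inverse-OT

Fix an encoder $g:\mathcal X\to\mathbb S^{m-1}$ with $m\ge4$, and fix $\epsilon>0$. Set
$$D=C_g/\epsilon,\qquad h(x)=-\log\int e^{-D(x,x')}P(dx')\ge0,\qquad \gamma=\gamma_g=e^{h(x)-D(x,x')}\,P\otimes P .$$
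Write $\gamma_x$ for the conditional law of $x'$ given $x$, and put $I_\gamma=\mathrm{KL}(\gamma\|P\otimes P)$. Every plan $\pi$ with first marginal $P$ satisfies
$$\mathbb E_\pi C_g+\epsilon\,\mathrm{KL}(\pi\|P\otimes P)=\epsilon\,\mathbb E_Ph+\epsilon\,\mathrm{KL}(\pi\|\gamma).\tag{2}$$
So $\gamma$ solves the semi-relaxed entropic OT problem. Up to a constant, (1) is the InfoNCE loss
$$\mathcal L(g)=\mathbb E_{\bar\gamma}D-\mathbb E_Ph=\mathrm{KL}(\bar\gamma\|\gamma)-I\ \ge\ -I.\tag{3}$$
A constant encoder has $\mathcal L=0$.

**Definition 1 (Stable and Calibrated Encoders).** For $F:\mathcal X\to\mathbb S^{K-1}$ and a small matrix $B\in\mathbb R^{m\times K}$, let $g_B=(g+BF)/\|g+BF\|$. Let $\Delta_F\mathcal L(g)$ be the Laplacian of $B\mapsto\mathcal L(g_B)$ at $B=0$. We call $g$ *stable for $F$* if $\Delta_F\mathcal L(g)\ge-m$. We call $g$ *calibrated* if it is stable for every $F$ and $\mathcal L(g)\le0$.

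A local minimizer among all encoders, in the uniform norm, has $\Delta_F\mathcal L\ge0$ for every $F$. The slack $-m$ also admits approximate second-order points (Appendix A.2).

### 2.2 Sinkhorn DRO

We use the cost $C_g$ and the reference measure $P$. A transported point keeps the label of its source. By (2), the plans within a Sinkhorn budget form a KL ball around $\gamma$.

Let $\lambda>0$ be the Lagrange multiplier and put $\tau=\lambda\epsilon$. Up to a constant independent of the classifier $f$, the Sinkhorn DRO objective [2] for the 0–1 loss is
$$\mathcal R_\tau(f)=\tau\,\mathbb E_{x\sim P}\log\int e^{\mathbb I[f(x')\ne y(x)]/\tau}\gamma_x(dx').$$
It certifies robustness: every plan $\pi$ with first marginal $P$ satisfies
$$\pi\big(f(x')\ne y(x)\big)\le\mathcal R_\tau(f)+\tau\,\mathrm{KL}(\pi\|\gamma).\tag{4}$$
The empirical objective $\widehat{\mathcal R}_\tau$ averages over labeled examples $(x_i,\tilde y_i)_{i\le n}$ in place of $(x,y(x))$.

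## 3 Our Results: Semantic Calibration at Local Minima

**High-level idea.** Suppose $\gamma$ crosses a class boundary more often than $\bar\gamma$ does. Pushing the classes apart then lowers the loss to second order, unless the curvature of the log-partition function prevents it (Sec. 3.1). That curvature is controlled by the size of $D$ under $\gamma$. We show that a loss no worse than chance forces $D$ to have size $O(\sqrt{mJ})$, however small $\epsilon$ is (Sec. 3.2). Proofs are in Appendix B.

### 3.1 Inverse OT Revisited: The Second Variation

**Lemma 3.1.** *Write $c=C_g$, $s=1-c$ and $\chi=C_F$. For all $g$ and $F$,*
$$\frac\epsilon2\Delta_F\mathcal L(g)\le(\mathbb E_\gamma-\mathbb E_{\bar\gamma})\big[(m-3)c+c^2-(m-2+s^2)\chi\big]+\frac1\epsilon\,\mathbb E_\gamma\big[(1-s^2)(c+s\chi)\big].\tag{5}$$
*Moreover,*
$$(\mathbb E_\gamma-\mathbb E_{\bar\gamma})\,c=-\epsilon\,\big(\mathcal L(g)+I_\gamma\big).\tag{6}$$

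If the last integrand in (5) is bounded by a constant, the resulting error is $1/(\epsilon m)$. This is vacuous for $\epsilon\le1/m$. Removing it requires the geometry of $\mathbb R^m$.

### 3.2 Controlling the Cost via a Doubling Inequality

For a finite measure $\sigma$ on $\mathbb R^m$ and $b>0$, define the Gaussian energy
$$\mathcal E_b(\sigma)=\iint e^{-b\|z-z'\|^2/2}\,\sigma(dz)\,\sigma(dz').$$

**Theorem 3.2 (Doubling Inequality).** *Let $\mu$ be a probability measure on $\mathbb R^m$, let $w\ge0$ be bounded, and let $0\le\eta\le2/3$. Then*
$$\mathcal E_{(1-\eta)/2}(w\mu)^2\le e^{m\eta^2}\,\mathcal E_1(w^2\mu).$$

At $\eta=0$ this is Cauchy–Schwarz. A factor $e^{O(m\eta)}$ follows from comparing Gaussian densities. The content of the theorem is that the exponent is *quadratic* in $\eta$. This gives a sub-Gaussian estimate for the cost, and from it the following bound.

**Proposition 3.3.** *Let $g$ be any encoder, let $\epsilon>0$, and let $\pi$ be any coupling with both marginals $P$. Put $I_\pi=\mathrm{KL}(\pi\|P\otimes P)$ and $\mathcal L_\pi=\mathbb E_\pi D-\mathbb E_Ph$. Then*
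$$\mathbb E_\gamma D^2\le500\,m\,\big(1+I_\pi+\max\{\mathcal L_\pi,0\}\big).$$
*In particular, $\mathcal L(g)\le0$ implies $\mathbb E_\gamma D^2\le500\,mJ$.*

### 3.3 Our Main Theorem

**Theorem 3.4 (Semantic Calibration).** *Let $\bar\gamma$ have equal marginals, let $m\ge4$ and $0<\epsilon\le1$, and let $g$ be calibrated.*

*(i) For every cosine cost $C_F$, with $\alpha=\mathbb E_{\bar\gamma}C_F$,*
$$\mathbb E_{\gamma}C_F\le\alpha+A\Big(\sqrt{\frac{\alpha J}{m}}+\frac Jm+\epsilon J\Big).$$

*(ii) $\mathrm{KL}(\gamma\|P\otimes P)\le AJ$.*

Part (i) says that the learned plan is nearly as cheap as the augmentation under every hidden cosine cost. This includes costs whose dimension is far larger than $m$. Part (ii) says that the plan does not achieve this by staying put: it reveals only $O(J)$ nats about its source. Together they answer the question in Sec. 1.

**Remark 1.** Besides $\mathcal L(g)\le0$, part (i) uses stability only for the given $F$, and part (ii) only for a constant $F$. So each part applies to a local minimizer with $\mathcal L\le0$ in any restricted class that contains the corresponding perturbations $g_B$.

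**Remark 2.** Part (i) also applies to a spurious attribute that augmentation preserves, such as color under flips. When $J\ll\min\{m,1/\epsilon\}$, the learned plan rarely changes that attribute either. In this regime, calibration alone does not discover that the attribute should vary.

If $\epsilon$ is trained too, no condition on the loss value or on $\epsilon$ is needed.

**Corollary 3.5.** *Let $\bar\gamma$ have equal marginals and let $m\ge4$. Suppose $(g,\epsilon)$, with $0<\epsilon<\infty$, is a joint local minimizer of $\mathcal L$. Then $I_\gamma\le I$, and every cosine cost satisfies $\mathbb E_\gamma C_F\le\mathbb E_{\bar\gamma}C_F+A\sqrt{J/m}$.*

A weaker bound holds for unequal marginals and for minibatches. Let $(x,x^+)\sim\bar\gamma$ have any marginals. Let $\nu$ be a probability measure on $\mathcal X$, possibly random and dependent on the pair. Define
$$\mathcal L(g)=\mathbb E\Big[D(x,x^+)+\log\int e^{-D(x,x')}\nu(dx')\Big].\tag{7}$$
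Here $\gamma$ is the law of $(x,x')$ when $x'$ is drawn from $\nu^x\propto e^{-D(x,\cdot)}\nu$, and $I_\gamma=\mathbb E\,\mathrm{KL}(\nu^x\|\nu)$. This includes the calibration loss of [1, Eq. (12)] with the cosine kernel and frozen anchor weights.

**Proposition 3.6.** *Let $m\ge4$ and $0<\epsilon\le1$, and let $g$ be stable for $F$ under the loss (7). Then*
$$\mathbb E_\gamma C_F\le\mathbb E_{\bar\gamma}C_F+2\epsilon\big(1+\max\{-\mathcal L(g),0\}\big)+\frac8{\epsilon m}.$$
*Suppose $\nu$ is the empirical measure of $x^+$ and $N-1$ independent draws from the law of $x^+$. Then $-\mathcal L(g)$ is at most the smaller of $\log N$ and the mutual information of $(x,x^+)$.*

In a minibatch the plan may select the anchor's own partner. We do not claim an analogue of Theorem 3.4(ii) there.

### 3.4 Robust Classification with the Learned Cost

Let $(x_i,\tilde y_i)_{i\le n}$ be i.i.d. and independent of $g$, with $x_i\sim P$ and $n\ge2$. We say that the labels have *margin* $\kappa\in(0,1]$ if
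$$\Pr(\tilde y=y(x)\mid x)-\Pr(\tilde y=k\mid x)\ge\kappa\quad\text{for all }x\text{ and all }k\ne y(x).$$

**Theorem 3.7.** *In the setting of Theorem 3.4, let $y$ be a labeling with $\alpha=\bar\gamma(y(x)\ne y(x'))$. Put*
$$\delta=\alpha+\frac{J}{\min\{m,\,1/\epsilon,\,\log n\}},\qquad\Lambda=\tau(e^{1/\tau}-1).$$
*Let $\hat f$ be any data-dependent classifier with $\widehat{\mathcal R}_\tau(\hat f)\le\widehat{\mathcal R}_\tau(y)$, such as a minimizer over all measurable classifiers.*

*(i) With clean labels, $\mathbb E\,\mathcal R_\tau(\hat f)\le A\Lambda^2\delta$.*

*(ii) With labels of margin $\kappa$, $\mathbb E\,\mathcal R_\tau(\hat f)\le A\Lambda(\delta+1/\tau)/\kappa$.*

Neither a hypothesis class nor the number of classes appears. The learned uncertainty set supplies all the regularization, and (4) turns the bound into a guarantee under shift.

To classify an unperturbed point $x$, output the most likely value of $\hat f$ under $\gamma_x$. This errs only if $\gamma_x(\hat f\ne y(x))\ge1/2$, so its error under $P$ is at most $2\mathcal R_\tau(\hat f)$.

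## 4 Lower Bounds

For a labeling, write $\alpha$ and $\hat\alpha$ for the probabilities that it changes under $\bar\gamma$ and under $\gamma$. Both instances below are finite and have a symmetric $\bar\gamma$. Global minimizers therefore exist, and they are calibrated.

**Theorem 4.1.** *There are universal constants $a,J_*>0$ such that the following hold for all $m\ge4$, $0<\epsilon\le1$ and $J_0\ge J_*$.*

*(i) If $J_0\le1/\epsilon$, there is an instance with $I\le J_0$ and a labeling with $\alpha=0$ such that every encoder has $\hat\alpha\ge a\epsilon J_0$.*

*(ii) If $J_0/m\le p\le1$, there is an instance with $I\le J_0$ on which every calibrated encoder admits a labeling, with at most three classes, such that*
$$p/3\le\alpha\le p/2\qquad\text{and}\qquad\hat\alpha\ge\alpha+a\sqrt{pJ_0/m}.$$

Let $J_*\le J_0\le\min\{m,1/\epsilon\}$ and $J_0/m\le p\le1$. By Theorems 3.4 and 4.1, the supremum of $\hat\alpha-\alpha$ over instances with $I\le J_0$, labelings with $\alpha\le p$ and calibrated encoders is
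$$\Theta\big(\sqrt{pJ_0/m}+\epsilon J_0\big).$$
The proof of Theorem 4.1 is in Appendix C. Part (ii) also rests on the doubling inequality.

## 5 Conclusion

Suppose the views share little information compared with $m$ and $1/\epsilon$. Then every local minimum of population inverse OT that is no worse than chance gives a diffuse plan that respects all augmentation-stable labels. This justifies the semantic calibration of [1] in that regime, and the lower bounds show that both restrictions are needed. Whether the sharp rate extends to minibatch losses remains open.

## References

[1] J. Huang, M. Li, H. Ding. Bootstrap your uncertainty: Adaptive robust classification driven by optimal-transport. *NeurIPS*, 2025.

[2] J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926.

[3] L. Shi, G. Zhang, H. Zhen, J. Fan, J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. *ICML*, 2023.

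[4] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748.

[5] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

[6] J. Blanchet, Y. Kang, F. Zhang, K. Murthy. Data-driven optimal transport cost selection for distributionally robust optimization. arXiv:1705.07152.

[7] J. Ohnemus, M. Fochesato, R. Zuliani, J. Lygeros. Loss-aware distributionally robust optimization via trainable optimal transport ambiguity sets. arXiv:2509.12689.

[8] G. Peyré, C. Poon, O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.

[9] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

[10] R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

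[11] Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022.

[12] A. Parulekar, L. Collins, K. Shanmugam, A. Mokhtari, S. Shakkottai. InfoNCE loss provably learns cluster-preserving representations. *COLT*, 2023.

[13] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[14] N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405.

[15] J. Robinson, L. Sun, K. Yu, K. Batmanghelich, S. Jegelka, S. Sra. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

[16] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

[17] Y. Tian, C. Sun, B. Poole, D. Krishnan, C. Schmid, P. Isola. What makes for good views for contrastive learning? *NeurIPS*, 2020.

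[18] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[19] P.-F. Leung. On the stability of harmonic maps. *Lecture Notes in Mathematics* 949, 1982.

[20] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics* 102, 1975.

[21] H. Brascamp, E. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* 20, 1976.

[22] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability* 28, 2018.

[23] B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

## A Omitted Materials

### A.1 Two Classical Inequalities

The Donsker–Varadhan inequality states that, for probability measures $\pi,\mu$ and bounded $\varphi$,
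$$\mathbb E_\pi\varphi\le\mathrm{KL}(\pi\|\mu)+\log\mathbb E_\mu e^{\varphi}.\tag{DV}$$

Let $G_1,G_2,G_3$ be jointly Gaussian standard vectors in $\mathbb R^m$ with $\mathbb E\,G_iG_j^\top=-\frac12\mathrm{Id}$ for $i\ne j$. For every $\varphi\ge0$,
$$\mathbb E\big[\varphi(G_1)\varphi(G_2)\varphi(G_3)\big]\le\big(\mathbb E\,\varphi(G_1)^{3/2}\big)^2.\tag{BL}$$
This is the Gaussian form of the sharp Young inequality with exponents $(\frac32,\frac32,\frac32)$ [20, 21]. Equivalently, it is the geometric Brascamp–Lieb inequality for three unit vectors at angles of $120^\circ$ in the plane, with weights $2/3$.

### A.2 Approximate Second-Order Points Are Stable

Let $\mathcal X$ be finite. Suppose the Riemannian Hessian of $\mathcal L$ satisfies $\mathrm{Hess}(v,v)\ge-\mathbb E_P\|v\|^2$ for all tangent fields $v$. Write $\Pi_u=\mathrm{Id}-uu^\top$.

Varying the $(i,k)$ entry of $B$ gives a curve with velocity $v_{ik}=F_k\Pi_ge_i$ and tangential acceleration $-2F_k^2g_i\Pi_ge_i$. The accelerations sum to zero over $i$, because $\Pi_gg=0$. Also $\sum_{i,k}\|v_{ik}\|^2=m-1$ pointwise. Hence
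$$\Delta_F\mathcal L=\sum_{i,k}\mathrm{Hess}(v_{ik},v_{ik})\ge-(m-1).$$

## B Theoretical Foundations

### B.1 Proof of Lemma 3.1

We prove the lemma for the general loss (7). The population loss is the case $\nu=P$.

Fix $x,x'$ and put $u=g(x)$ and $v=g(x')$, so that $s=\langle u,v\rangle$. At $a=0$, the map $a\mapsto(u+a)/\|u+a\|$ has derivative $\Pi_u$ and Laplacian $-(m-1)u$. Consider
$$S(a,a')=\frac{\langle u+a,\,v+a'\rangle}{\|u+a\|\,\|v+a'\|}.$$
At the origin,
$$\nabla_aS=v-su,\qquad\nabla_{a'}S=u-sv,\qquad\Delta_aS=\Delta_{a'}S=-(m-1)s,$$
$$\sum_i\partial_{a_i}\partial_{a'_i}S=\operatorname{tr}(\Pi_u\Pi_v)=m-2+s^2.$$
Both gradients have squared norm $1-s^2$, and their inner product is $-s(1-s^2)$.

Let $s_B=S(BF(x),BF(x'))$. The vectors $F(x),F(x')$ have unit length and inner product $1-\chi$. So at $B=0$,
$$\tfrac12\Delta_Bs_B=-(m-1)s+(1-\chi)(m-2+s^2)=(m-3)c+c^2-(m-2+s^2)\chi,$$
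$$\tfrac12\|\nabla_Bs_B\|^2=(1-s^2)\big(1-s(1-\chi)\big)=(1-s^2)(c+s\chi).$$

The derivatives of $s_B$ are uniformly bounded for $\|B\|\le1/2$, so we may differentiate (7) under the integrals:
$$\Delta_F\mathcal L=\epsilon^{-1}(\mathbb E_\gamma-\mathbb E_{\bar\gamma})\Delta_Bs_B+\epsilon^{-2}\,\mathbb E\operatorname{tr}\mathrm{Cov}_{x'\sim\nu^x}(\nabla_Bs_B).$$
Bounding the covariance by the second moment gives (5).

Finally, $I_\gamma=-\mathbb E_\gamma D-\mathbb E\log\int e^{-D}d\nu$. Adding (7) gives $\mathcal L+I_\gamma=(\mathbb E_{\bar\gamma}-\mathbb E_\gamma)D$, which is (6). □

### B.2 Proof of Theorem 3.2

Put $b=1-\eta$, $\sigma=w^2\mu$ and $\hat\sigma(\xi)=\int e^{i\langle\xi,z\rangle}\sigma(dz)$. For a standard Gaussian vector $G$, we have $\mathcal E_1(\sigma)=\mathbb E|\hat\sigma(G)|^2$.

**Step 1: From pairs to triangles.** Let $T$ be the operator on $L^2(\mu)$ with kernel $w(z)e^{-b\|z-z'\|^2/4}w(z')$. It is positive semidefinite and Hilbert–Schmidt. The constant function $1$ has unit norm, so
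$$\mathcal E_{b/2}(w\mu)^3=\langle1,T1\rangle^3\le\operatorname{tr}T^3=\iiint\exp\Big(-\frac b4\sum_{i<j}\|z_i-z_j\|^2\Big)\,d\sigma^{\otimes3}.$$

**Step 2: Fourier representation.** With $G_1,G_2,G_3$ as in (BL), the variance of $\sum_j\langle G_j,z_j\rangle$ is
$$\sum_j\|z_j\|^2-\sum_{i<j}\langle z_i,z_j\rangle=\frac12\sum_{i<j}\|z_i-z_j\|^2.$$
Fubini's theorem and (BL) therefore give
$$\operatorname{tr}T^3=\mathbb E\prod_{j=1}^3\hat\sigma(\sqrt b\,G_j)\le\Big(\mathbb E|\hat\sigma(\sqrt b\,G)|^{3/2}\Big)^2.$$

**Step 3: Change of variance.** The exponent $3/2$ is below $2$, which leaves room for Hölder's inequality. The density of $\sqrt b\,G$ relative to $G$ is $r(\xi)=b^{-m/2}e^{-(1/b-1)\|\xi\|^2/2}$, and $\mathbb E\,r(G)^4=(b^3(4-3b))^{-m/2}$. Hence
$$\mathbb E|\hat\sigma(\sqrt b\,G)|^{3/2}=\mathbb E\big[|\hat\sigma(G)|^{3/2}r(G)\big]\le\mathcal E_1(\sigma)^{3/4}\big(b^3(4-3b)\big)^{-m/8}.$$

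Combining the three steps gives $\mathcal E_{b/2}(w\mu)^2\le(b^3(4-3b))^{-m/6}\mathcal E_1(\sigma)$. Since $(1-t)(1+3t)\ge1$ on $[0,2/3]$,
$$-\log\big(b^3(4-3b)\big)=\int_0^\eta\frac{12t\,dt}{(1-t)(1+3t)}\le6\eta^2.\qquad\square$$

### B.3 Proof of Proposition 3.3

Put $z=g(x)/\sqrt\epsilon$. Then $D=\|z-z'\|^2/2$, and $h$ is a bounded function of $z$ on the support of its law. Write $h'=h(x')$ and $J_\pi=1+I_\pi+\max\{\mathcal L_\pi,0\}$.

**Step 1: The cost under $\pi$.** By the AM–GM inequality and the symmetry of $D$,
$$\mathbb E_{P\otimes P}\,e^{(h+h')/2-D}\le\mathbb E_{P\otimes P}\,\tfrac12(e^h+e^{h'})e^{-D}=1.$$
Apply Theorem 3.2 to the law of $z$, with $w=e^{h/4}$:
$$\mathbb E_{P\otimes P}\exp\Big(\frac{h+h'}4-\frac{(1-\eta)D}2\Big)\le e^{m\eta^2/2},\qquad0\le\eta\le\tfrac23.\tag{8}$$

Let $M=e^{(h+h')/4-D/2}\,P\otimes P$. By (8) at $\eta=0$, it has mass at most one. For $0\le t\le m$, Markov's inequality and (8) at $\eta=t/(2m)$ give $M(D\ge t)\le e^{-t^2/(8m)}$.

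Define $\phi(t)=\min\{t,m\}^2/m$, which is nondecreasing and 2-Lipschitz on $[0,\infty)$. Then $M(\phi(D)>u)\le e^{-u/8}$ for all $u\ge0$, so
$$\int e^{\phi(D)/16}dM\le1+\int_0^\infty\tfrac1{16}e^{u/16}e^{-u/8}du=2.$$
Apply (DV) to $(h+h')/4-D/2+\phi(D)/16$. Both marginals of $\pi$ equal $P$, so the first two terms together have mean $-\mathcal L_\pi/2$. Thus
$$\mathbb E_\pi\phi(D)\le16(I_\pi+\log2)+8\mathcal L_\pi.$$

**Step 2: Transfer to $\gamma$.** Since $e^{(h-D)_+}\le1+e^{h-D}$, (DV) gives $\mathbb E_\pi(h-D)_+\le I_\pi+\log2$. Since $te^{-t}\le1/e$, we also have $\mathbb E_\gamma(D-h)_+\le1/e$. The plans $\pi$ and $\gamma$ share their first marginal, so
$$\mathbb E_\gamma\phi(D)\le\mathbb E_P\phi(h)+\frac2e\le\mathbb E_\pi\phi(D)+2(I_\pi+\log2)+\frac2e\le18J_\pi.$$

**Step 3: The far tail.** Tile $\mathbb R^m$ by unit cubes. If $z$ lies in a cube of probability $q>0$, then $e^{-h}\ge qe^{-m/2}$. So for each fixed $z'$,
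$$\mathbb E_{x\sim P}\,e^{h-D/2}\le e^{m/2}\sum_{\text{cubes}}\ \sup_{z\in\text{cube}}e^{-\|z-z'\|^2/4}\le e^{m/2}(2+2\sqrt\pi)^m\le e^{9m/4}.$$
Here the sum factors over coordinates, and each factor is at most $2+\int e^{-t^2/4}dt$. Integrating over $z'$ gives $\mathbb E_\gamma e^{D/2}\le e^{9m/4}$. As $t_+^2\le16e^{-2}e^{t/2}$ and $m\ge4$,
$$\mathbb E_\gamma(D-5m)_+^2\le16e^{-2}e^{-m/4}\le1.$$

Finally, $D\le5\min\{D,m\}+(D-5m)_+$. Therefore
$$\|D\|_{L^2(\gamma)}\le5\sqrt{18mJ_\pi}+1\le22\sqrt{mJ_\pi}.\qquad\square$$

### B.4 Proofs for Section 3.3

Write $\alpha=\mathbb E_{\bar\gamma}\chi$, $\hat\alpha=\mathbb E_\gamma\chi$ and $V=\mathbb E_\gamma D^2$. Since $0\le1-s^2\le2c$ and $s\le1$,
$$(1-s^2)(c+s\chi)\le2c^2+2c\chi.\tag{9}$$

**Proof of Theorem 3.4.** Insert (6), (9) and $\Delta_F\mathcal L\ge-m$ into (5), and drop the term $-\mathbb E_{\bar\gamma}c^2$. Use $(1+2/\epsilon)\mathbb E_\gamma c^2\le3\epsilon V$. Since $\chi^2\le2\chi$, we also have $\mathbb E_\gamma[\chi D]\le\sqrt{2\hat\alpha V}$. The result is
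$$(m-2)\hat\alpha+(m-3)\epsilon I_\gamma\le(m-1)\alpha-(m-3)\epsilon\mathcal L+\frac{\epsilon m}2+3\epsilon V+2\sqrt{2\hat\alpha V}.\tag{10}$$
By (3) and Proposition 3.3, $-\mathcal L\le I$ and $V\le500mJ$.

For a constant $F$ we have $\alpha=\hat\alpha=0$. Since $m/(m-3)\le4$, (10) gives
$$I_\gamma\le-\mathcal L+2+12V/m.\tag{11}$$
This proves (ii).

For a general $F$, drop $I_\gamma$ from (10) and divide by $m-2\ge m/2$. Using $\alpha\le2$, we get $\hat\alpha\le a_0+b_0\sqrt{\hat\alpha}$, where
$$a_0=\alpha+4/m+3002\,\epsilon J,\qquad b_0=127\sqrt{J/m}.$$
Hence $\sqrt{\hat\alpha}\le\sqrt{a_0}+b_0$, and so $\hat\alpha\le a_0+b_0\sqrt{a_0}+b_0^2$. Part (i) follows from
$$b_0\sqrt{a_0}\le b_0\sqrt\alpha+\tfrac12\big(b_0^2+a_0-\alpha\big).\qquad\square$$

**Proof of Corollary 3.5.** The derivative of $\mathcal L$ with respect to $1/\epsilon$ is $(\mathbb E_{\bar\gamma}-\mathbb E_\gamma)c$, and it vanishes. By (6), $\mathcal L=-I_\gamma\le0$. Thus $I_\gamma\le I$ by (3), and $V\le500mJ$ by Proposition 3.3.

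Use $\Delta_F\mathcal L\ge0$, (9) and $c,\chi\le2$ in (5). This gives $(m-2)\hat\alpha\le(m-1)\alpha+4+8\sqrt V$. Dividing by $m-2$ proves the claim. □

**Proof of Proposition 3.6.** The first bracket in (5) equals
$$(m-1)c-1-(m-2)\chi+s^2(1-\chi),$$
and $|s^2(1-\chi)|\le1$. The second bracket is at most $2$. By (6) and stability,
$$(m-2)(\hat\alpha-\alpha)\le-(m-1)\epsilon\mathcal L+2+2/\epsilon+\epsilon m/2.$$
Dividing by $m-2$ gives the first claim.

The second claim is the standard InfoNCE bound [4, 23]. We have $-\mathcal L=\mathbb E\log Y$, where $Y=e^{-D(x,x^+)}/\int e^{-D}d\nu\le N$. If $x^+$ is made independent of $x$, then $Y$ has mean one by exchangeability. Now apply (DV). □

### B.5 Proof of Theorem 3.7

Let $Q$ be the second marginal of $\gamma$, and let $W(x,u)$ be the density of $\gamma$ relative to $P\otimes Q$. Then $\int W(x,u)P(dx)=1$ and $\gamma_x(du)=W(x,u)Q(du)$. Write $\hat\alpha=\gamma(y(x)\ne y(u))$. Theorem 3.4 gives $\hat\alpha\le A\delta$ and $I_\gamma\le AJ$.

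**Step 1: Truncation.** We truncate the weights as in [22]. We have $\mathbb E_\gamma\log W=I_\gamma-\mathrm{KL}(Q\|P)\le I_\gamma$. The negative part of $\log W$ has $\gamma$-mean at most $1/e$. Markov's inequality then gives
$$\gamma(W>\sqrt n)\le2(I_\gamma+1)/\log n.$$
Call $(x,u)$ *good* if $y(x)=y(u)$ and $W(x,u)\le\sqrt n$, and *bad* otherwise. Let $b(u)=\int W(x,u)\,\mathbb I[\text{bad}]\,P(dx)$. Then $\int b\,dQ\le A\delta$.

**Step 2: Votes.** Let
$$S_k(u)=\frac1n\sum_iW(x_i,u)\,\mathbb I[\tilde y_i=k].$$
Let $Z_k(u)$ be the part of this sum that comes from good pairs, and let $U=\sum_k(S_k-Z_k)$. For fixed $u$ and every $k\ne y(u)$,
$$\mathbb EU=b,\qquad\mathbb E\|Z-\mathbb EZ\|_2^2\le n^{-1/2},\qquad\mathbb EZ_{y(u)}-\mathbb EZ_k\ge\kappa(1-b).$$
So $S_{y(u)}-S_k\ge\kappa-\xi(u)$ for all such $k$, where $\xi=b+U+\sqrt2\|Z-\mathbb EZ\|_2$. The variable $\Xi=\int\xi\,dQ$ satisfies
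$$\mathbb E\,\Xi\le2\int b\,dQ+\sqrt2\,n^{-1/4}\le A\delta.$$

**Step 3: A uniform bound.** Define
$$\hat r(f)=\frac1n\sum_i\gamma_{x_i}(f\ne\tilde y_i)=1-\int S_{f(u)}(u)\,Q(du).$$
By Step 2, simultaneously for all classifiers $f$,
$$\kappa\,Q(f\ne y)\le\hat r(f)-\hat r(y)+\Xi.\tag{12}$$

**Step 4: The adversary.** An anchor whose error probability under $\gamma_x$ is $q$ contributes $\psi(q)=\tau\log(1+(e^{1/\tau}-1)q)$ to the robust risk. Jensen's inequality, $\log(1+t)\le t$ and Hoeffding's lemma give
$$q\le\psi(q)\le\min\{\Lambda q,\ q+1/(8\tau)\}.$$
Consequently
$$\hat r(\hat f)\le\widehat{\mathcal R}_\tau(y)\le\min\{\Lambda\hat r(y),\ \hat r(y)+1/(8\tau)\},\qquad\mathcal R_\tau(\hat f)\le\Lambda\big(\hat\alpha+Q(\hat f\ne y)\big).$$
With clean labels, $\kappa=1$ and $\mathbb E\,\hat r(y)=\hat\alpha$. Since $\Lambda\ge1$, the first entry of the minimum and (12) give (i). The second entry and (12) give (ii). □

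## C Proof of Theorem 4.1

### C.1 The Regularization Term

Let $k=\lceil2e^{2/\epsilon}\rceil$ and $p=\epsilon J_0/8$. Let $\mathcal X$ consist of a point $\star$ of mass $1-p$ and $k$ points of mass $p/k$. Take $\bar\gamma$ to be the identity coupling and give each point its own label. Then $\alpha=0$. Since $\log k\le4/\epsilon$, we have $I\le\log2+p\log k\le J_0$ when $J_0\ge2$.

Every encoder has $h\le2/\epsilon$. So for $x\ne\star$,
$$\gamma_x(\{x\})\le e^{2/\epsilon}p/k\le1/2.$$
Hence $\hat\alpha\ge p/2=\epsilon J_0/16$. □

### C.2 The Dimension Term

Let $L\ge5$ be a universal integer, fixed in Step 3. Put
$$J_*=2L,\qquad d=Lm,\qquad\rho=\sqrt{\frac{J_0}{2pd}}\le\frac13,\qquad u=pm\rho^2=\frac{J_0}{2L}\ge1.$$
Let $\mathcal X=\{\star\}\cup\{\pm1\}^d$. Let $P_0$ be uniform on the cube, and let $P=(1-p)\delta_\star+pP_0$.

The augmentation fixes $\star$. On the cube, it flips each coordinate independently with probability $(1-\rho)/2$. Each coordinate carries mutual information at most $\rho^2$, so $I\le\log2+pd\rho^2\le J_0$. Fix a calibrated encoder $g$.

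**Step 1: The encoder gains little.** Let $S=\mathbb E_{P_0\otimes P_0}D$. The noise multiplies each nonconstant Walsh function by a factor of at most $\rho$. Expanding $g$ in this basis gives
$$\mathbb E_{\bar\gamma}D\ge p(1-\rho)S.$$

Define $h_0$ like $h$, with $P_0$ in place of $P$. Apply (8) to $P_0$ with $\eta=2\rho$, and use Jensen's inequality:
$$\mathbb E_{P_0}h_0\le(1-2\rho)S+4m\rho^2.$$
We have $h\le h_0-\log p$ on the cube, and $h(\star)\le-\log(1-p)$ if $p<1$. Thus $\mathbb E_Ph\le\log2+p\,\mathbb E_{P_0}h_0$. Combining these bounds,
$$0\le-\mathcal L(g)\le\log2+4u-p\rho S.$$
Both $-\mathcal L(g)$ and $p\rho S$ are therefore at most $5u$.

**Step 2: The plan carries little information.** Let $\pi=(1-p)\delta_{(\star,\star)}+pP_0\otimes P_0$. Then $I_\pi\le\log2$, and
$$\mathcal L_\pi=\mathcal L(g)+pS-\mathbb E_{\bar\gamma}D\le p\rho S\le5u.$$
Proposition 3.3, applied to this $\pi$, gives $V\le3500mu$. By (11), $I_\gamma\le A_1u$ with $A_1=42007$.

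**Step 3: Some coordinate changes too often.** Let $T(x,x')=\langle x,x'\rangle/d$ if both points lie in the cube, and $T=0$ otherwise. For $x$ in the cube and $t>0$,
$$\log\int e^{tT(x,x')}P(dx')\le t^2/(2d).$$
Applying (DV) conditionally on $x$ gives $t\,\mathbb E_\gamma T\le I_\gamma+pt^2/(2d)$. Optimize over $t$ and take $L=8A_1$:
$$\mathbb E_\gamma T\le\sqrt{2pI_\gamma/d}\le p\rho\sqrt{2A_1/L}=p\rho/2.$$

For $j\in[d]$, let $y_j(x)=x_j$ on the cube and $y_j(\star)=0$. Each $y_j$ has $\alpha=p(1-\rho)/2\in[p/3,p/2]$. For $x$ in the cube and any $x'$,
$$\frac1d\sum_j\mathbb I[y_j(x)\ne y_j(x')]\ge\frac{1-T(x,x')}2.$$
Integrating against $\gamma$ shows that some $y_j$ has
$$\hat\alpha\ge\frac{p-p\rho/2}2=\alpha+\frac{p\rho}4=\alpha+\frac14\sqrt{\frac{pJ_0}{2Lm}}.\qquad\square$$

## D Limitations

The sharp bound is for the population loss with equal marginals. It is informative only when $J$ is small compared with $\min\{m,1/\epsilon\}$, which can fail for weak augmentations. Its constants are large and have not been optimized. We do not claim that the term $J/m$ is optimal when $\alpha\ll J/m$.

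Theorem 3.7 uses the unlabeled distribution $P$ as its reference measure, and its bound grows exponentially in $1/\tau$. Finally, we analyze the sample-level calibration of [1] with a fixed anchor distribution. The label cost, the filter and the joint training dynamics of AdaDRO are not covered.
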